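# The Limits of Inference via Interpolation: Which Markov Processes Have Gaussian Representations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which time series can be encoded so that prediction is linear and planning is interpolation? Eysenbach, Myers, Salakhutdinov and Levine derived these properties for contrastive representations under two assumptions, and asked whether expressive enough representations can always satisfy them. We show that they cannot, even approximately, and even with unbounded latent dimension, stochastic encoders and arbitrary stationary linear-Gaussian latent dynamics. Our main result classifies the Langevin dynamics for which the error can tend to zero. In free space, they are the Ornstein–Uhlenbeck processes. In a bounded maze, they are the Brownian motions in chambers of reflection groups, which in the plane leaves rectangles and three triangles. For general diffusions on compact spaces we prove that sectional curvature must be nonnegative, so no diffusive exploration policy works in a smooth planar maze with two obstacles. In the other direction, we construct representations with vanishing error for Brownian motion on every compact connected Lie group and every sphere.

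## 1 Introduction

Many methods for time series encode observations into a space where the dynamics are linear and Gaussian. Questions about the future, the past and intermediate states then have closed form answers. Eysenbach et al. [1] showed that temporal contrastive learning produces such a space, provided that the representations have a Gaussian marginal and encode the true probability ratio. They left open whether these assumptions can always be met.

There are reasons to hope that they can, at least approximately. Every probability distribution is the image of a Gaussian, and nonlinear dynamics act linearly on a large enough space of features. One might therefore expect the error of a Gauss–Markov representation to vanish as its dimension grows. To decide this, we must study limits of models whose dimensions diverge and whose decoders have no regularity.

The main contribution of this paper is to identify these limits for Langevin dynamics (Theorem 2): *apart from Gaussian processes themselves, the only examples, in free space or a bounded maze, are Brownian motions folded by mirrors.* In any other maze, including a disc or a U-shaped corridor, the error is bounded below by a constant that does not depend on the representation.

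We first reduce general linear-Gaussian latent dynamics to plain interpolation (Lemma 1) and treat discrete states (Theorem 1). After the main result, we show that the obstruction can persist under every diffusive policy (Theorem 3). Finally, we show that flat latent spaces of high dimension can represent some curved worlds, including the rotation group (Theorem 4). Section 5 gives explicit error bounds.

## 2 Related Work

**Representations for time-series data.** Linear latent dynamics are a long-standing goal in control from observations [2]. Recent planners adopt the assumptions of [1] or close variants [3, 4, 5], and Shen et al. [6] argue that this structure breaks down under the mode changes of manipulation. With finite latent chains in place of Gaussian ones, broad classes of diffusions can be approximated [7].

**Identifiability.** The closest result is due to Klindt, LeCun and Balestriero [8]. Among worlds with independent coordinates and additive noise, they show that Gaussian worlds are the only ones for which their alignment objective guarantees linear recovery. That result concerns the optimizer of one objective, with latent dimension equal to the state dimension. We ask whether *any* representation, of any dimension, is approximately correct. The answer is different, since several non-Gaussian worlds qualify.

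**Geometry.** Our definition is an approximate form of intertwining [9]. Riemannian submersions do not decrease sectional curvature [10], and Ricci curvature bounds survive certain limits of unbounded dimension [11]. Reflection groups and compact Lie groups arise in the study of quotients of Hilbert space [12, 13], and our decoder for Lie groups discretizes the parallel transport map of [13]. Among polytopes, alcoves are characterized by analytic continuation of the first Dirichlet eigenfunction [14]. Our starting point is only a small average prediction error, and the main work is to recover geometry from it. We use standard Gaussian calculus [15] and a quantitative form of the locality argument of Bouleau and Hirsch [16].

## 3 Preliminaries

Let $x_0,x_1,\dots$ be a stationary Markov process on a Polish space, with marginal $p$. Its forward and backward operators are
$$Pf(x)=\mathbb E[f(x_1)\mid x_0=x],\qquad P^*f(x)=\mathbb E[f(x_0)\mid x_1=x].$$
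The process is *reversible* if $P=P^*$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm of a vector or tensor.

After whitening, every stationary Gauss–Markov chain has marginal $\mathcal N(0,I_k)$ and the form
$$\psi_{t+1}=A\psi_t+(I-AA^\top)^{1/2}\xi_t ,$$
where $A$ has operator norm at most one and the $\xi_t$ are independent standard Gaussians. Its forward operator $T_A$ satisfies $T_A^*=T_{A^\top}$ and $T_AT_B=T_{BA}$.

When $A=\rho I$, the waypoint posterior is given by interpolation:
$$p(\psi_1\mid\psi_0,\psi_2)=\mathcal N\Big(\tfrac{\rho}{1+\rho^2}(\psi_0+\psi_2),\ \tfrac{1-\rho^2}{1+\rho^2}I\Big).\tag{1}$$

### 3.1 Key definition

A *representation* consists of a dimension $k$, a matrix $A$, and a joint law of $(x,\psi)$ with marginals $p$ and $\mathcal N(0,I_k)$. The two conditional laws are the encoder and the decoder. Write $Jf(\psi)=\mathbb E[f(x)\mid\psi]$.

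The model predicts by encoding, taking one latent step forward or backward, and decoding. Its error on a test function $f$ is
$$\operatorname{err}(f)=\max\big\{\|T_AJf(\psi)-Pf(x)\|,\ \|T_A^*Jf(\psi)-P^*f(x)\|\big\}.$$

**Definition.** $P$ is *Gaussianizable* if some sequence of representations has $\operatorname{err}(f)\to0$ for every bounded continuous $f$. It is *interpolable* if this can be done with matrices $A=\rho I$, $\rho\in[0,1]$.

The error is subadditive and at most $2\|f\|$, so convergence extends to all $f\in L^2(p)$. If $P$ is not Gaussianizable, a diagonal argument gives finitely many bounded test functions and an $\varepsilon>0$ such that every representation has error at least $\varepsilon$ on one of them. The mean total variation error, forward plus backward, is then also bounded below.

The assumptions of [1] are that $\psi(x)$ is an isotropic Gaussian and that
$$p(x_1\mid x_0)/p(x_1)\propto e^{-\frac12|A'\psi(x_0)-\psi(x_1)|^2}$$
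for some matrix $A'$. For stationary data, they make $(\psi(x_0),\psi(x_1))$ jointly Gaussian with equal marginals. They also make each observation independent of the other given its own representation. After rescaling, they therefore give $\operatorname{err}\equiv0$, so every impossibility result below applies to them.

## 4 Gaussian Representations Are Rigid

### 4.1 Prediction Is Equivalent to Interpolation

**Lemma 1.**

1. *If $P$ is Gaussianizable, then $P^*P$ is interpolable. If $P$ is also reversible with nonnegative spectrum, then $P$ is interpolable.*
2. *A reversible $P$ is interpolable if and only if the law of $(x_0,x_1,x_2)$ is a weak limit of laws obtained by running a latent chain with $A=\rho I$ and decoding each state independently through a common Markov kernel.*

The proof is in Appendix A.1. For reversible diffusions, a general matrix $A$ thus adds no expressive power. Accurate prediction is possible exactly when Eq. 1 can reproduce the joint law of start, waypoint and goal.

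### 4.2 Discrete States

Gaussian noise makes predictions vary smoothly with the representation. The next inequality quantifies this independently of the dimension.

**Lemma 2.** *Take any representation and any $|f|\le1$, and let $U=T_AJf$. For every $\varphi\in C^1(\mathbb R)$,*
$$\|\varphi(U)\|^2-\|T_A^*\varphi(U)\|^2\le\tfrac2\pi\|\varphi'(U)\|^2 .$$

**Theorem 1.** *Let $P$ be Gaussianizable and $f$ bounded. If $u=Pf$ takes countably many values, then $\|P^*u\|=\|u\|$.*

*Consequently, on a countable state space with $p>0$, any two states have next-state distributions that are identical or have disjoint supports. An irreducible, aperiodic, reversible chain is Gaussianizable if and only if it is i.i.d.*

Both proofs are in Appendix A.2.

**Example 1: discounted occupancy.** The experiments of [1] sample positive pairs from $P_\gamma=(1-\gamma)\sum_{t\ge0}\gamma^tP^t$, with $0<\gamma<1$. On any state space, every indicator $u$ equals $P_\gamma f$ for the bounded function $f=(u-\gamma Pu)/(1-\gamma)$. If $P_\gamma$ is Gaussianizable, then $\|P_\gamma^*u\|=\|u\|$, and strict convexity of the norm gives $P^*u=u$. Hence the process never moves.

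This argument relies on the $t=0$ term. From now on we use fixed lags, which the analysis of [1] also allows.

### 4.3 Free Space and Mazes

Consider the Langevin dynamics
$$dx=-\nabla V(x)\,dt+\sqrt2\,dB$$
in a connected open set $\Omega\subseteq\mathbb R^d$, reflected at the boundary. Formally, $p\propto e^{-V}$ and $P_t=e^{tL}$, where $L=\Delta-\nabla V\cdot\nabla$ is the self-adjoint operator of the form $\int|\nabla f|^2dp$ on $H^1(\Omega,p)$. We assume that $V$ is smooth on a neighborhood of $\overline\Omega$ and that $e^{-V}$ is integrable.

An *alcove* is a bounded component of the complement of the mirrors of a discrete group generated by reflections of $\mathbb R^d$.

**Theorem 2.** *Fix any lag $t>0$.*

1. *If $\Omega=\mathbb R^d$, then $P_t$ is Gaussianizable if and only if $V$ is quadratic.*
2. *If $\Omega$ is bounded with Lipschitz boundary, then $P_t$ is Gaussianizable if and only if $\Omega$ is an alcove and $V$ is constant.*

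*In each case, Gaussianizable and interpolable are equivalent.*

The proof (Appendices A.3 and A.4) shows that predictions along a straight line in the maze agree with predictions along a straight line in the latent space. The latent line continues forever, so predictions continue analytically through the walls. This continuation folds $\mathbb R^d$ onto the maze, which forces the walls to be mirrors.

**Example 2: planar mazes.** The planar alcoves are the rectangles and the triangles with angles $(60^\circ,60^\circ,60^\circ)$, $(45^\circ,45^\circ,90^\circ)$ and $(30^\circ,60^\circ,90^\circ)$ [17]. In these rooms one plans by sampling a mirror image of the goal, interpolating with Gaussian noise, and folding back. Every other bounded Lipschitz room has an error floor.

**Example 3: a double well.** For $V(x)=(x^2-1)^2$ on $\mathbb R$, a monotone encoder makes the marginal exactly Gaussian and loses no information. Nevertheless, no sequence of representations has vanishing prediction error.

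### 4.4 Changing the Policy

A different data collection policy changes both the drift and the noise covariance. Every smooth elliptic diffusion has a generator of the form $\Delta_g+b\cdot\nabla$, where $g$ is the inverse of the matrix of second-order coefficients.

**Theorem 3.** *Let $(M,g)$ be a compact connected Riemannian manifold, possibly with smooth boundary. Consider the diffusion generated by $\Delta_g+b\cdot\nabla$, with $b$ smooth and with $g$-normal reflection. Suppose it is Gaussianizable at a sequence of lags tending to zero, or that it is reversible and Gaussianizable at one lag. Then $g$ has nonnegative sectional curvature and the boundary is totally geodesic.*

*In particular, no such diffusion exists on a smooth compact planar domain with two or more holes.*

The proof is in Appendix A.5. The last statement depends only on the topology of the maze, so adjusting the drift or the noise cannot remove the obstruction.

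### 4.5 Curved Worlds That Can Be Represented

**Theorem 4.** *Brownian motion on a compact connected Lie group $G$ with a bi-invariant metric is interpolable at every lag. So is Brownian motion on $G/K$, for any closed subgroup $K$, with the quotient metric.*

The decoder splits $\psi$ into $N$ blocks, each in the Lie algebra, and multiplies their exponentials. At lag one, it is
$$x=\exp\Big(\frac{\psi^{(1)}}{\sqrt{\theta N}}\Big)\cdots\exp\Big(\frac{\psi^{(N)}}{\sqrt{\theta N}}\Big),\qquad \rho=e^{-\theta}.\tag{2}$$
The error vanishes as $N\to\infty$ and then $\theta\to0$ (Appendix A.6). Inference over orientations, spheres and Grassmannians can therefore be carried out with Eq. 1.

**Special case.** Folding a sphere gives a hemisphere, and folding a flat torus gives a cylinder. These are diffeomorphic to planar domains with zero holes and one hole. The threshold of two holes in Theorem 3 is therefore sharp.

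## 5 Numerical Bounds

We compute the error floor in two examples. Both bounds hold in every latent dimension.

### 5.1 Two Rooms

Let $f=\pm1$ indicate which of two rooms the agent occupies. Suppose that $\|Pf-f/2\|\le\delta$ and $\|P^*f-f/2\|\le\delta$. The two-state chain that switches with probability $1/4$ has $\delta=0$. Then every representation satisfies
$$\operatorname{err}(f)>\tfrac1{20}-\delta .$$

To see this, put $\eta=\operatorname{err}(f)+\delta$. Apply Lemma 2 with $\varphi(s)=\sin\pi s$ on $[-\frac12,\frac12]$, extended by constants. Since $\|U-f/2\|\le\eta$, we have $\|\varphi(U)-f\|\le\pi\eta$ and $\|\varphi'(U)\|\le\pi^2\eta$. Conditioning on $\psi$ also gives $\|\varphi(U)-Jf\|\le\pi\eta$. If $\eta\le\frac1{20}$, the lemma yields the contradiction
$$0.21<(1-\pi\eta)^2-(\tfrac12+\eta+\pi\eta)^2\le2\pi^3\eta^2<0.16 .$$

### 5.2 Junctions

Consider simple random walk on a finite $D$-regular graph with no 4-cycles. For $A=\rho I$ and any decoder, the model's law of (start, waypoint, goal) is at total variation distance at least $\frac12-\frac1D$ from the true law.

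Call a triple *good* if its endpoints are distinct neighbors of its waypoint. The true probability of this event is $1-1/D$. Now place Gaussian vectors at the corners of a square, with correlation $\rho$ along sides and $\rho^2$ across diagonals, and decode them. Any three consecutive corners have the model's law. Three good triples would form a 4-cycle, so at most two of the four are good. The model's probability is therefore at most $1/2$.

## 6 Discussion

For the processes studied here, the geometry of the environment decides whether a Gauss–Markov representation can be accurate. More capacity suffices for groups and their quotients. It cannot remove the error caused by obstacles, discrete transitions or nonlinear restoring forces.

The necessary conditions in Theorems 2 and 3 also apply to latent chains on spheres that rotate and then add Brownian noise. This follows from Theorem 4 and the composition rule in Appendix A.1. The von Mises–Fisher noise of [5] is not covered.

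**Limitations.** Our results concern calibrated inference for stationary data, with an exactly Gaussian latent marginal. Interpolated waypoints can still help a controller when their distribution is wrong, as the experiments of [1] illustrate. The error floors in Theorems 2 and 3 are not explicit and may be small.

In our positive results, the latent start and goal are sampled jointly given the observations, which may be expensive. Finally, we do not classify all Riemannian diffusions, or potentials that blow up at the walls.

## A Proofs

Limits are taken along a sequence of representations, whose index $n$ we usually omit. We often use the fact that, for any function $F$ of $\psi$,
$$\|F-Jf\|\le\|F(\psi)-f(x)\|.\tag{3}$$

### A.1 Proof of Lemma 1

Say that a bounded sequence of operators $T$ *tracks* $Q$ if $\|TJf(\psi)-Qf(x)\|\to0$ for all $f\in L^2(p)$. We record four rules.

*(a) Products.* If $T$ tracks $Q$, then $\|TJf-JQf\|\to0$ by (3). Hence products track products.

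*(b) Functions.* Suppose $T$ tracks $Q$, and both are positive semidefinite contractions. By polynomial approximation, $h(T)$ tracks $h(Q)$ for every continuous $h$ with $h(0)=0$. If $Q$ is injective, then also $\|Jf(\psi)-f(x)\|\to0$ for all $f$, because this holds on the dense range of $Q$.

*(c) Composition.* Suppose a reversible $Q$ is tracked by latent kernels that are each interpolable. Then $Q$ is interpolable. Indeed, represent $\psi$ by a further variable $\psi'$, independent of $x$ given $\psi$. The combined decoder is $J'J$, and its error on $f$ is at most the first error on $f$ plus the second error on $Jf$. Diagonalize over a countable dense set of functions $f$.

*(d) Limits.* By the same diagonal argument, a strong limit in $L^2(p)$ of interpolable kernels is interpolable.

**Part 2.** Suppose $P$ is interpolable, and let $\hat x_i$ be the decoded states. For bounded continuous $f_i$,
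$$\mathbb E\prod_{i=0}^2f_i(\hat x_i)=\mathbb E\big[TJf_0(\psi)\,f_1(x)\,TJf_2(\psi)\big]\to\mathbb E[Pf_0\cdot f_1\cdot Pf_2].$$
This gives weak convergence.

Conversely, suppose decoders $D$ give weak convergence. For bounded continuous $f$ and $h$,
$$\|TDf(\psi_0)-h(\hat x_0)\|^2=\mathbb E f(\hat x_0)f(\hat x_2)-2\,\mathbb E h(\hat x_0)f(\hat x_1)+\mathbb E h(\hat x_0)^2\to\|Pf-h\|^2 .$$
By Skorokhod's theorem and gluing, we can couple $(\psi_0,\hat x_0)$ with $x\sim p$ so that the distance from $x$ to $\hat x_0$ tends to zero in probability. Then $\|Df-Jf\|\to0$, and so
$$\limsup\|TJf(\psi_0)-Pf(x)\|\le2\|Pf-h\|.$$
Let $h\to Pf$ in $L^2(p)$.

**Part 1.** We first show that $T_B$ is interpolable whenever $0\preceq B\preceq I$. We may take $B=\operatorname{diag}(b_i)$. Decode coordinate $i$ as $N^{-1/2}\sum_{j\le N}h_{m_i}(\psi_{ij})$, where $h_m$ is the normalized Hermite polynomial of degree $m\ge1$. As $N\to\infty$, the decoded triple becomes Gaussian, with independent coordinates and covariances $\rho^{m_i|s-t|}$. Let $\rho\to1$ with $\rho^{m_i}\to b_i$, and apply Part 2.

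If $P$ is Gaussianizable, then $T_A^*T_A=T_{AA^\top}$ tracks $P^*P$ by (a). By (b), $T_{(AA^\top)^{1/2}}$ tracks $(P^*P)^{1/2}$. Rule (c) gives both claims. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

**Lemma 2.** A backward step sends $\psi$ to $\psi_-=A^\top\psi+(I-A^\top A)^{1/2}\xi$. Let $N=(I-AA^\top)^{1/2}$. Since $A(I-A^\top A)^{1/2}=NA$,
$$U(\psi_-)=\mathbb E_{\xi'}\,Jf\big(AA^\top\psi+N(A\xi+\xi')\big).$$
For $|F|\le1$, the gradient of $y\mapsto\mathbb E F(y+\xi')$ is $\mathbb E[\xi'F(y+\xi')]$, which has norm at most $\sqrt{2/\pi}$. Hence $|\nabla_\xi U(\psi_-)|^2\le2/\pi$.

The left side of the lemma equals $\mathbb E\operatorname{Var}(\varphi(U(\psi_-))\mid\psi)$. The Gaussian Poincaré inequality in $\xi$ finishes the proof. ∎

**Theorem 1.** Assume $|f|\le1$. Passing to the limit in Lemma 2, using (3), gives
$$\|\varphi(u)\|^2-\|P^*\varphi(u)\|^2\le\tfrac2\pi\|\varphi'(u)\|^2 .$$
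Enumerate the values of $u$. Choose $\varphi_j$ with $\varphi_j(0)=0$ and $0\le\varphi_j'\le1$, such that $\varphi_j'$ vanishes at the first $j$ values and equals one outside a set of length $1/j$. Then $\varphi_j(u)\to u$ uniformly and $\|\varphi_j'(u)\|\to0$. Thus $\|P^*u\|=\|u\|$.

This equality says that $x_1$ determines $Pf(x_0)$. On a countable space, two states with a common successor therefore have the same next-state distribution. In an irreducible, aperiodic, reversible chain, any two states are joined by a walk of even length, so all these distributions agree. Conversely, $A=0$ represents an i.i.d. process exactly. ∎

### A.3 Differentiating Approximate Identities

Let $M$ be the interior of a state space from Theorem 2 or 3. Let $L=\Delta-\nabla V\cdot\nabla$ be the self-adjoint Neumann generator, and suppose that $P_\tau=e^{\tau L}$ is interpolable.

For nonzero $f$ of mean zero, we have $0<\|P_\tau f\|<\|f\|$. Also $\|T_{\rho I}Jf\|\le\rho\|f\|$, and $\|Jf\|\to\|f\|$ by rule (b). So eventually $\rho=e^{-\theta\tau}$, with $\theta=\theta_n$ positive and bounded.

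Use the coordinate $z=\psi/\sqrt\theta$, and set
$$\mathcal L=\Delta-\theta z\cdot\nabla,\qquad R_t=e^{t\mathcal L}.$$
Then $R_\tau=T_{\rho I}$. By rule (b), $R_t$ tracks $P_t$ for every $t>0$.

Write $F\simeq f$ if $F_n(z)-f(x)\to0$ in probability. We add "on $B$" to restrict to the event $x\in B$. For tensors, $F\simeq F'$ means $|F-F'|\simeq0$. Since $p$ has full support, inequalities pass through $\simeq$ to continuous limits.

Call a sequence $F$ of smooth tensor fields:

- *moderate* if $\sup_n\|\nabla^mF\|<\infty$ for every $m\ge0$;
- *tame* if $\sup_{n,z}|\nabla^mF|<\infty$ for every $m\ge0$;
- *entire* if $|\nabla^mF|\le C^{m+1}\sqrt{m!}$ for all $m,n,z$, with a single constant $C$.

By the Leibniz rule and Cauchy–Schwarz, the last two classes are closed under gradients, products, and contractions between two tensors. Smooth functions of a fixed number of tame scalars are tame.

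If $F_{[j]}$ is the Hermite component of $F$ of degree $j$, then $\mathcal LF_{[j]}=-\theta jF_{[j]}$ and
$$\|\nabla^mF\|^2=\theta^m\sum_jj(j-1)\cdots(j-m+1)\|F_{[j]}\|^2 .$$
Since $\theta$ is bounded, $F$ is moderate exactly when each $\|\mathcal L^mF\|$ is bounded in $n$. In particular, $\mathcal L$ preserves moderate sequences.

**Lemma 3.** *If $F$ is moderate and $F\simeq0$ on $B$, then $\nabla F\simeq0$ on $B$.*

*Proof.* Let $\Phi(y)=\varepsilon y/\sqrt{\varepsilon^2+|y|^2}$. Then $|\Phi|\le\varepsilon$ and $D\Phi(y)\succeq\varepsilon^3(\varepsilon^2+|y|^2)^{-3/2}I$. Integration by parts gives
$$2^{-3/2}\,\mathbb E\big[\mathbf 1_{|F|\le\varepsilon}|\nabla F|^2\big]\le\mathbb E\langle\nabla(\Phi\circ F),\nabla F\rangle=-\mathbb E\langle\Phi(F),\mathcal LF\rangle\le\varepsilon\|\mathcal LF\|.$$
Therefore
$$\Pr(x\in B,\ |\nabla F|>\eta)\le\Pr(x\in B,\ |F|>\varepsilon)+C\varepsilon/\eta^2.$$
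Let $n\to\infty$ and then $\varepsilon\to0$. ∎

A *lift* of a function $u$ on $M$ is a tame scalar sequence $U\simeq u$. Let $\mathcal A$ be the algebra of functions that have a lift, and let $\mathcal E\subseteq\mathcal A$ be the algebra of those that have an entire lift.

**Lemma 4.**

*(a) If $f$ is bounded and $t>0$, then $R_tJf$ is an entire lift of $P_tf$.*

*(b) If $U$ lifts $u$, then $u$ lies in the domain of every power of $L$, and so is smooth. Moreover, $\mathcal LU\simeq Lu$ and $R_tU$ lifts $P_tu$.*

*(c) If $U,W$ lift $u,w$, then $\nabla U\cdot\nabla W$ lifts $\nabla u\cdot\nabla w$.*

*(d) Near each point of $M$ there are coordinates of the form $P_tf$ with $f\in C_c^\infty(M)$. Every smooth function agrees locally with an element of $\mathcal A$.*

*(e) Let $F$ be moderate, and suppose $F\simeq f$ on an open set $B$, with $f$ smooth. If $H$ lifts $h$, then $\nabla H\cdot\nabla F\simeq\nabla h\cdot\nabla f$ on $B$.*

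*Proof.* (a) We have $R_tF(z)=\mathbb E F(e^{-\theta t}(z+s\xi))$ with $s^2=(e^{2\theta t}-1)/\theta\ge2t$. Its derivatives are rescaled Hermite coefficients in $\xi$. Bessel's inequality gives
$$|\nabla^mR_tF|^2\le m!\,(2t)^{-m}\sup|F|^2.$$

(b) Since $U$ is bounded, $\|U-u\|\to0$, and so $\|U-Ju\|\to0$. This gives $R_tU\simeq P_tu$. The identity $\nabla^mR_tU=e^{-m\theta t}R_t\nabla^mU$ shows that $R_tU$ obeys the same derivative bounds as $U$.

By rule (b) of A.1, $\|\chi(\mathcal L)U-\chi(L)u\|\to0$ for every continuous compactly supported $\chi$. Take cutoffs $0\le\chi_N\le1$ equal to one on $[-N,0]$. Then
$$\|L^m\chi_N(L)u\|\le\sup_n\|\mathcal L^mU\|,\qquad \|\mathcal L(1-\chi_N(\mathcal L))U\|\le\|\mathcal L^2U\|/N .$$
Letting $N\to\infty$ proves the claims about $L$. Smoothness follows from elliptic regularity.

(c) Apply (b) to $2\nabla U\cdot\nabla W=\mathcal L(UW)-U\mathcal LW-W\mathcal LU$.

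(d) For $f\in C_c^\infty(M)$, we have $L^mP_tf\to L^mf$ in $L^2$ for every $m$ as $t\to0$. Hence $P_tf\to f$ locally in $C^1$. Applying this to cut-off coordinate functions gives the coordinates. Every smooth function is locally a smooth function of them.

(e) Locally, replace $f$ by an element of $\mathcal A$ with lift $F'$. Apply Lemma 3 to $F-F'$, and then use (c). Countably many such neighborhoods cover $B$. ∎

**Lemma 5.** *Let $H$ lift $h$, where $|\nabla h|=1$ on an open set $B$. Put $X=\nabla H$ and $S=\nabla^2H$. Then, on $B$,*
$$|X|\simeq1,\qquad SX\simeq0,\qquad\partial_XS\simeq-S^2,$$
*and whenever $U$ lifts $u$,*
$$\nabla^mU[X,\dots,X]\simeq(\nabla h\cdot\nabla)^mu .\tag{4}$$

*Proof.* Lemma 4(c) gives $|X|^2-1\simeq0$ on $B$. Differentiating twice with Lemma 3 gives the next two relations. Eq. 4 follows by induction from Lemma 4(e), because each term in which $\partial_X$ falls on $X$ contains $SX$. ∎

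### A.4 Proof of Theorem 2

**Sufficiency.** If $V$ is quadratic, the process is itself Gauss–Markov, and Lemma 1 makes it interpolable.

If $\Omega$ is an alcove, its reflection group contains a full lattice $\Lambda$ of translations [17]. By the method of images, the folding map $\mathbb R^d/\Lambda\to\overline\Omega$ sends Brownian motion to reflected Brownian motion. This map is continuous, so Theorem 4 and Lemma 1(2) show that $P_t$ is interpolable.

**Necessity.** By Lemma 1(1), the results of A.3 apply. For a unit vector $e$, we use Lemma 5 with a function $h\in\mathcal A$ equal to $e\cdot x$ on a small ball $B$.

*Step 1: an inequality for the potential.* Bochner's identity reads
$$\tfrac12\mathcal L|X|^2=\operatorname{tr}S^2+X\cdot\nabla\mathcal LH+\theta|X|^2 .$$
On $B$ we have $\mathcal L|X|^2\simeq L|\nabla h|^2=0$ and $\mathcal LH\simeq-\partial_eV$. Applying Lemma 4(e) three times, together with $\partial_XS\simeq-S^2$, gives
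$$\operatorname{tr}S^2+\theta\simeq\partial_e^2V,\qquad-2\operatorname{tr}S^3\simeq\partial_e^3V,\qquad6\operatorname{tr}S^4\simeq\partial_e^4V .$$
Since $(\operatorname{tr}S^3)^2\le\operatorname{tr}S^2\operatorname{tr}S^4$, we obtain throughout $\Omega$
$$\partial_e^2V\ge0,\qquad3(\partial_e^3V)^2\le2\,\partial_e^2V\,\partial_e^4V.\tag{5}$$

*Step 2: free space.* Let $\Omega=\mathbb R^d$ and $\beta(s)=\partial_e^2V(x+se)$. By (5), $\beta^{-1/2}$ is concave on each component of $\{\beta>0\}$. A concave function cannot tend to $+\infty$ at a finite endpoint, so this set is empty or all of $\mathbb R$. A positive concave function on $\mathbb R$ is constant.

In either case $\beta$ is constant. Hence $\partial_e^3V\equiv0$ for all $e$, which proves Part 1. From now on, $\Omega$ is bounded.

*Step 3: continuation through the walls.* Let $u\in\mathcal E$. By (4), $|\partial_e^mu|\le C^{m+1}\sqrt{m!}$ on $\Omega$ for all unit vectors $e$. By polarization and connectedness, $u$ is the restriction of an entire function $\tilde u$. We claim that
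$$\sup_{\mathbb R^d}|\tilde u|\le\sup_\Omega|u|.\tag{6}$$
Summing the Taylor series with (4) gives, for each real $s$ and each $t>0$,
$$(R_tJu)\big(z+sX(z)\big)\simeq\widetilde{P_tu}(x+se)\quad\text{on }B.$$
The tails of the series are uniformly small because $R_tJu$ is entire and $X$ is bounded. The left side is at most $\sup_\Omega|u|$ in absolute value. Hence so is $\widetilde{P_tu}$, on all of $\mathbb R^d$.

If $U$ is an entire lift of $u$, the lifts $R_tU$ are entire with a constant independent of $t$. The functions $\widetilde{P_tu}$ therefore form a normal family. Since $P_tu\to u$ in $L^2(p)$, they converge to $\tilde u$ as $t\to0$. This proves (6).

*Step 4: the folding map.* For $u\in\mathcal A$, the inequality $|\nabla R_tU|^2\le R_t|\nabla U|^2$ gives $|\nabla P_tu|^2\le P_t|\nabla u|^2$. This extends to polynomials $f$, because $P_sf\in\mathcal A$ and $P_sf\to f$ in $H^1$.

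On a bounded Lipschitz domain, the functions $P_tf$ are thus uniformly Lipschitz, and they converge uniformly to $f$ as $t\to0$. Hence $\mathcal E$ is dense in $C(\overline\Omega)$.

By (6), for each $y\in\mathbb R^d$ the map $u\mapsto\tilde u(y)$ extends to a unital multiplicative functional on $C(\overline\Omega)$. It is therefore evaluation at some point $\Pi(y)$. We obtain a continuous map $\Pi:\mathbb R^d\to\overline\Omega$ that fixes $\overline\Omega$ and satisfies
$$\tilde u=u\circ\Pi\qquad(u\in\mathcal E).$$
For $u,w\in\mathcal E$, the function $\nabla u\cdot\nabla w$ lies in $\mathcal E$, and its continuation is $\nabla\tilde u\cdot\nabla\tilde w$. So the Jacobian of any $d$-tuple $u$ from $\mathcal E$ satisfies
$$D\tilde u\,D\tilde u^\top=(D\tilde u\,D\tilde u^\top)\circ\Pi.\tag{7}$$

*Step 5: copies of $\Omega$ tile space.* Let $\Gamma$ be the group of rigid motions $\sigma$ with $\Pi\circ\sigma=\Pi$.

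Suppose $\Pi(y)\in\Omega$, and choose coordinates $u$ from $\mathcal E$ near $\Pi(y)$. Near $y$, the map $\Pi=u^{-1}\circ\tilde u$ is smooth, and (7) makes its differential orthogonal. It therefore agrees near $y$ with a rigid motion $\sigma$. By analyticity, $\tilde w\circ\sigma=\tilde w$ everywhere for all $w\in\mathcal E$, so $\sigma\in\Gamma$. Thus
$$\Pi^{-1}(\Omega)=\bigcup_{\sigma\in\Gamma}\sigma\Omega .$$

This set is dense. To see this, fix a tuple $u$ with $\det D\tilde u\not\equiv0$. The determinant is nonzero on a dense set. At any such $y$ it is also nonzero at $\Pi(y)$, by (7). Then $\Pi$ is a local diffeomorphism near $y$, so $\Pi(y)$ lies in the interior of $\overline\Omega$, which is $\Omega$.

The copies $\sigma\Omega$ are disjoint. Indeed, if $x$ and $\sigma x$ both lie in $\Omega$, then $\sigma x=\Pi(\sigma x)=\Pi(x)=x$, and this holds on an open set of $x$. Disjoint congruent bounded open sets form a locally finite family. Hence $\Gamma$ is discrete and the sets $\sigma\overline\Omega$ cover $\mathbb R^d$.

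*Step 6: the walls are mirrors.* Each $y\in\partial\Omega$ is a limit of points outside $\overline\Omega$. So $y=\sigma y'$ for some $\sigma\ne\mathrm{id}$ in $\Gamma$ and some $y'\in\overline\Omega$. Applying $\Pi$ gives $y=y'$.

Thus $\partial\Omega$ is covered by the fixed affine subspaces of finitely many nontrivial elements of $\Gamma$. Those of codimension at least two cover no relatively open part of a Lipschitz boundary. Taking closures, we see that $\partial\Omega$ is covered by mirrors of reflections in $\Gamma$.

By disjointness, $\Omega$ meets no mirror. It is therefore open and closed in the complement of the mirrors, so it is an alcove.

*Step 7: the potential is constant.* Take coordinates $u$ as in Lemma 4(d). Their images $Lu=P_tLf$ also lie in $\mathcal E$. The meromorphic vector field
$$(D\tilde u)^{-1}\big(\Delta\tilde u-\widetilde{Lu}\big)$$
equals $\nabla V$ on $\Omega$ and is equivariant under $\Gamma$.

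On almost every line normal to a facet of $\Omega$, its normal component is an odd meromorphic function of the signed distance to the facet. This function is bounded on one side of zero, so it vanishes at zero. Hence $V$ has zero normal derivative on every facet, and $\int_\Omega\Delta V=0$.

By (5), $V$ is convex, so it must be affine. Its gradient is orthogonal to all facet normals, and these span $\mathbb R^d$. Therefore $V$ is constant. ∎

### A.5 Proof of Theorem 3

*Step 1: reduction to the reversible case.* Write the smooth positive stationary density as $e^{-V}$. The generator is $L+v\cdot\nabla$, where $L=\Delta_g-\nabla V\cdot\nabla$ and $v=b+\nabla V$. Stationarity says that $v$ is tangent to the boundary and that $e^{-V}v$ is divergence free. So $L\pm v\cdot\nabla$ generate adjoint contraction semigroups $Q_t$ and $Q_t^*$, and both generators have the domain of $L$.

On this domain, the derivative of $Q_t^*Q_t$ at $t=0$ is $2L$. Chernoff's product formula [18, III.5] gives
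$$(Q_t^*Q_t)^{\lfloor1/(2t)\rfloor}\to e^L\quad\text{strongly as }t\to0.$$
By Lemma 1 and rules (a) and (d), $e^L$ is interpolable. In the reversible case, Lemma 1 applies directly at the given lag. In both cases we may use A.3.

*Step 2: curvature.* Fix an interior point and two orthonormal tangent vectors there. Let $h$ be the signed distance to a small hypersurface normal to the first vector. Let $\kappa$ be constant along the normal geodesics, with gradient at the point equal to the second vector. By Lemma 4(d), we may take $h,\kappa\in\mathcal A$, with lifts $H,K$.

Write $e=\nabla h$, $y=\nabla\kappa$ and $s=\nabla^2h$. Near the point, $|e|=1$ and $e\cdot y=0$, so $\nabla_ey=-sy$. The Riccati equation $\nabla_es+s^2+\operatorname{Rm}(\cdot,e)e=0$ then gives
$$\partial_e^2|y|^2=6|sy|^2+2\langle\operatorname{Rm}(y,e)e,y\rangle.\tag{8}$$

In the latent space, put $Y=\nabla K$. Differentiating $X\cdot Y\simeq0$ gives $\partial_XY\simeq-SY$, and hence $\partial_X|Y|^2\simeq-2\,Y\cdot SY$. One more derivative, with Lemma 5, gives
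$$6|SY|^2\simeq\partial_e^2|y|^2.\tag{9}$$

Let $W$ lift $w\in\mathcal A$. The identity
$$2\,SY\cdot\nabla W=Y\cdot\nabla(X\cdot\nabla W)+\nabla W\cdot\nabla(X\cdot Y)-X\cdot\nabla(Y\cdot\nabla W)$$
holds in the same form on $M$. By Lemma 4(c), $SY\cdot\nabla W\simeq sy\cdot\nabla w$. Since $|SY|^2\ge2\,SY\cdot\nabla W-|\nabla W|^2$, Eq. 9 yields
$$\partial_e^2|y|^2\ge6\big(2\,sy\cdot\nabla w-|\nabla w|^2\big).$$
Choose $w$ with $\nabla w=sy$ at the given point. Comparing with (8) shows that the sectional curvature is nonnegative.

*Step 3: the boundary.* By Lemma 4(b) and elliptic regularity, every $u\in\mathcal A$ is smooth up to the boundary and satisfies $\partial_\nu u=0$, where $\nu$ is the unit normal. The same holds for $|\nabla u|^2\in\mathcal A$. Therefore
$$0=\partial_\nu|\nabla u|^2=-2\langle\nabla_{\nabla u}\nu,\nabla u\rangle .$$
Any vector tangent to the boundary is the gradient, at that point, of a smooth function $f$ satisfying the Neumann condition. Since $LP_tf\to Lf$ in every $L^q$ with $q<\infty$, elliptic estimates give $P_tf\to f$ in $C^1$ up to the boundary. Taking $u=P_tf$ shows that the second fundamental form vanishes.

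For a surface, Gauss–Bonnet now gives nonnegative Euler characteristic. A planar domain with $j$ holes has Euler characteristic $1-j$, so $j\le1$. ∎

### A.6 Proof of Theorem 4

Rescale the metric so that the lag is one and $P=e^\Delta$. By Lemma 1(2) and the Peter–Weyl theorem, it suffices to match the expectation of
$$\pi_0(x_0)\otimes\pi_1(x_1)\otimes\pi_2(x_2)$$
for all finite-dimensional unitary representations $\pi_i$ of $G$.

Let $E_a^{(i)}$ be the action of an orthonormal basis of the Lie algebra on the $i$th factor. Define
$$C_{ij}=\sum_aE_a^{(i)}E_a^{(j)},\qquad C=\sum_{i,j}C_{ij}=\sum_a\Big(\sum_iE_a^{(i)}\Big)^2 .$$
The matrix $C$ is negative semidefinite, and its kernel consists of the vectors invariant under the diagonal action of $G$. Let $E$ be the orthogonal projection onto this kernel. By bi-invariance, each $C_{ij}$ commutes with the diagonal action, and hence with $C$.

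Under the decoder (2), the tensor product is a product of $N$ i.i.d. matrices. For fixed $\theta$, each has mean
$$I+\frac1{2\theta N}\sum_{i,j}e^{-\theta|i-j|}C_{ij}+O(N^{-3/2}).$$
As $N\to\infty$, the expectation therefore tends to the first expression below:
$$e^{C/(2\theta)}\exp\Big(\sum_{i,j}\frac{e^{-\theta|i-j|}-1}{2\theta}C_{ij}\Big)\ \overset{(a)}{\longrightarrow}\ E\,e^{-C_{01}-C_{12}-2C_{02}}\ \overset{(b)}{=}\ E\,e^{C_{00}+C_{22}}.$$
In (a) we let $\theta\to0$. In (b) we used that $\sum_jC_{ij}$ vanishes on invariant vectors, for $i=0$ and $i=2$.

For the true process, $x_1$ has Haar law, $x_0=x_1g$ and $x_2=x_1g'$, where $g$ and $g'$ are independent Brownian increments. The true expectation is thus also $E\,e^{C_{00}+C_{22}}$.

Finally, the continuous projection $G\to G/K$ sends Brownian motion to Brownian motion. Composing it with the decoder and applying Lemma 1(2) proves the second statement. ∎
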